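# A Uniformly Best Estimator for the Moderate Deviations of Nonparametric Regression Involving Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the regression of a real response on a covariate in an arbitrary semi-metric space, over a known Hölder ball of order at most one and conditionally on the covariates. We construct one estimator $\hat f$ whose law is dominated, up to a small displacement, by the law of every competitor. For exponential families with bounded Hölder natural parameter, the statement is as follows. If an estimator $T$ has median error at most $a$ throughout the ball, in the supremum norm over a set containing the covariates, then
$$\mathbb P(\hat f\in A)\le 2\,\mathbb P\big(\operatorname{dist}(T,A)\le Ca\big)$$
for every function in the ball and every set $A$. The constant does not depend on the sample size, the space or the design. For bounded responses of unknown law, with Hölder mean and Hölder variance bounded away from zero, the same holds after a further enlargement of $A$ that is quadratic in the deviation. This term cannot be omitted, so a best estimator exists for moderate deviations but in general not for large ones. Matching finite-sample bounds identify its rate function. We also treat Gaussian functional covariates and, in Euclidean white noise, interior points of Hölder balls of any order.

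## 1. INTRODUCTION

Kernel smoothing is the standard tool for regression on a functional covariate; see [11]. Its large deviations were studied in [9, 20] and its moderate deviations in [19]. Berrahou, Bouzebda and Douge [3] gave moderate deviation principles that are uniform in the bandwidth and in the location. For errors of size $\epsilon_n$ and bandwidths with $h_n^\beta=o(\epsilon_n)$, their speed is $n\epsilon_n^2\phi(h_n)$. Here $\phi$ is the small ball function and $\beta$ is the Hölder exponent.

As [3] recalls, one purpose of such principles is to compare estimation methods. The natural question is whether the comparison has a winner. Is there an estimator that makes every rare error as improbable as any competitor does, whatever the regression function?

For parametric models this is classical. Bahadur [1] bounded the error exponent of consistent estimators. Kester and Kallenberg [16] showed that maximum likelihood attains the bound in exponentially convex families, and Kallenberg [15] treated moderate deviations. At the central limit scale, Hájek's theorem [12] compares entire limit laws. In function estimation, by contrast, superefficiency can occur at every parameter [6], and optimality is usually understood in the worst case. Minimax large deviation exponents for a prescribed loss were obtained by Korostelev [17] and by Puhalskii and Spokoiny [23]. Nearly minimax confidence statements are given in [10, 14, 21]. Cai and Low [8] obtained optimality at each convex function, up to a constant factor, for the mean squared error at a point. We know of no published result in which one nonparametric regression estimator is optimal at every function and for every event.

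We prove such a result for Hölder balls of order at most one, in finite samples and conditionally on the covariates. The estimator groups the observations into cells and solves one convex program. Its law is at most twice the law of any competitor, once sets are enlarged by the competitor's median error and a multiple of the cell radius. When the error is measured on a set containing the covariates, the cell radius can be taken of the order of the minimax error, for every design. For bounded responses of unknown law with regular variance, a quadratic term enters the enlargement. All these terms are negligible against deviations that tend to zero and dominate the median errors, which is the moderate zone. Under regular variation, the best speed at a point turns out to be $n\epsilon_n^2\phi(\epsilon_n^{1/\beta})$, of larger order than the speed in [3].

The proof uses several known ideas. We test the optimality condition against a truncation of the error, as in Stampacchia's method [13]; related perturbations are used for univariate Lipschitz least squares in [24]. Likelihood ratios are summed against a penalty, as in [2]. The role of exponential convexity comes from [16], and the change of measure from [1]. The new point is that a single truncation at the minimax level pays both for the dimension of the model and for the fluctuations of the likelihood ratio, while keeping the truncated function inside the model.

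The article is organized as follows. Section 2 defines the models and the estimator. Section 3 states the main results, and Section 4 applies them. Section 5 concerns the choice of the cells. Section 6 lists what remains open. Proofs occupy Sections 7 and 8, and Appendix A states the published results used.

## 2. THE GENERAL SETTING

We observe $(X_i,Y_i)$, $1\le i\le n$, where $X_i$ lies in a semi-metric space $(\mathcal E,d)$ and $Y_i$ is real. Unless stated otherwise, probabilities are conditional on the $X_i$, which are then arbitrary points. The $Y_i$ are independent, with laws $P(\cdot\,|X_i)$.

Fix a compact interval $\Theta$ of length $|\Theta|>0$ and midpoint $\theta_0$, and fix $\varsigma>0$ and $0<\beta\le1$. Define the semi-metric $\rho=\min(\varsigma d^\beta,|\Theta|)$ and the Hölder ball
$$\mathcal F=\{f:\mathcal E\to\Theta\ :\ |f(x)-f(x')|\le\rho(x,x')\ \text{for all }x,x'\}.$$
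We consider two models with parameter $f\in\mathcal F$.

**Model (E).** The law $P(\cdot\,|x)$ has density $\exp\{f(x)y-\Lambda(f(x))\}$ in a fixed nondegenerate natural exponential family, and $\Theta$ lies in the interior of the natural parameter space. Gaussian, logistic and Poisson regression are examples. We set $\iota=0$.

**Model (R).** The response lies in a fixed Borel subset of $[0,1]$ containing $0$ and $1$, and $\Theta=[0,1]$. The model consists of all conditional laws for which $f(x)=\mathbb E(Y|X=x)$ belongs to $\mathcal F$. We set $\iota=1$.

Model (R) corresponds to the smoothness condition (C1)(i) of [3] for one bounded function $l$, with $Y$ standing for $l(Y)$.

Let $\mathcal J\subset\mathcal E$ be nonempty, and let $\|\cdot\|$ be the norm of $l_\infty(\mathcal J)$. Functions on $\mathcal E$ are restricted to $\mathcal J$ when needed. An *estimator* is an $l_\infty(\mathcal J)$-valued function $T$ of the data such that $\|T-g\|$ is measurable for each $g\in\mathcal F$. It has *accuracy* $a$ if
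$$\mathbb Q(\|T-g\|\le a)\ge1/2$$
for every $g\in\mathcal F$ and every law $\mathbb Q$ of the model with parameter $g$. For nonmeasurable events, our upper bounds hold for outer probability and our lower bounds for inner probability.

**Definition 2.1.** Let $s>0$. An *$s$-partition* consists of disjoint nonempty cells $\mathcal C_1,\dots,\mathcal C_N\subset\{1,\dots,n\}$, of sizes $k_j$, and centres $c_j\in\mathcal E$. With $n_0=n-\sum_jk_j$, they must satisfy:

(P1) $\rho(X_i,c_j)\le s$ for $i\in\mathcal C_j$;

(P2) $\sum_je^{-k_js^2}\le1/2$;

(P3) for each $x\in\mathcal J$ there is $j$ with $\rho(x,c_j)\le s$ and $n_0\le sk_j$.

Let $\bar Y_j$ be the mean response in $\mathcal C_j$, and let $\hat\sigma_j^2=s+k_j^{-1}\sum_{i\in\mathcal C_j}(Y_i-\bar Y_j)^2$. Define the strictly decreasing scores
$$\Psi_j(t)=\bar Y_j-\Lambda'(t)\quad\text{in (E)},\qquad \Psi_j(t)=\frac{\bar Y_j-t}{\hat\sigma_j^2+|\bar Y_j-t|}\quad\text{in (R)}.$$
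Let $\hat m$ maximize the strictly concave function $\sum_jk_j\int_{\theta_0}^{m_j}\Psi_j(t)\,dt$ over the vectors $m\in\Theta^N$ with $|m_j-m_{j'}|\le\rho(c_j,c_{j'})$ for all $j,j'$. Our estimator is
$$\hat f(x)=\min\Big\{\max\Theta,\ \min_j\big(\hat m_j+\rho(x,c_j)\big)\Big\}.\tag{2.1}$$
Then $\hat f\in\mathcal F$, $\hat f(c_j)=\hat m_j$, and
$$\sum_jk_j\,\Psi_j(\hat f(c_j))\,\big(g(c_j)-\hat f(c_j)\big)\le0\qquad\text{for all }g\in\mathcal F.\tag{2.2}$$
In Model (E), this is maximum likelihood after each retained covariate has been moved to the centre of its cell.

## 3. MAIN RESULTS

Let $\mathbb P$ be the true law and $f$ its parameter. We use two assumptions.

**(A1)** The estimator $\hat f$ is built from an $s$-partition.

**(A2)** Either Model (E) holds, or Model (R) holds and the true variance $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ satisfies
$$\sigma^2(x)\ge v>0,\qquad|\sigma^2(x)-\sigma^2(x')|\le M\rho(x,x').$$

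### Discussion of Assumptions

Condition (A1) does not restrict the design, since a single cell is an $s$-partition for $s\ge\max(1,|\Theta|)$. Section 5 shows how small $s$ can be taken. No small ball factorization or entropy bound is required. The estimator does not use $v$ or $M$.

A *model constant* is a number that depends only on $(\Lambda,\Theta)$ in (E), and only on $(v,M)$ in (R). Given a model constant $L$, a set $A\subset l_\infty(\mathcal J)$ and $a\ge0$, put
$$A^a=\bigcup_{g\in A}\Big\{q\in l_\infty(\mathcal J):\ |q-g|\le a+Ls+\iota\,\frac{L(g-f)^2}{1+L|g-f|}\ \text{ pointwise on }\mathcal J\Big\}.\tag{3.1}$$
In Model (E), this is the enlargement of $A$ by $a+Ls$. In Model (R), an element at distance $\epsilon$ from $f$ may move by at most $L\epsilon^2$ more.

**Theorem 3.1.** *Assume (A1)–(A2). There is a model constant $L$ such that $\hat f$ has accuracy $Ls$ and, for every estimator $T$ of accuracy $a$ and every $A\subset l_\infty(\mathcal J)$,*
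$$\mathbb P(\hat f\in A)\le2\,\mathbb P(T\in A^a).\tag{3.2}$$
*The factor $2$ can be dropped if $f\notin A^0$.*

The competitor may be designed with knowledge of both $\mathbb P$ and $A$, whereas $\hat f$ uses neither. All results of this section are proved in Section 7.

**Remark 3.1.** Suppose that Model (E) holds, $\mathcal J$ is compact, and $T$ is a Borel random element of $C(\mathcal J)$. Adjoin to $C(\mathcal J)$ an isolated point $\partial$, which is declared related to every function, and relate two functions when their distance is at most $a+Ls$. Theorem A.3, applied to $\frac12\operatorname{Law}(\hat f)+\frac12\delta_\partial$ and $\operatorname{Law}(T)$, gives
$$\operatorname{Law}(T)=\tfrac12\operatorname{Law}(\hat f+R)+\tfrac12\pi,\qquad\|R\|\le a+Ls,$$
for some probability $\pi$. Thus the law of every competitor contains a displaced copy of the law of $\hat f$. This plays the role of a convolution theorem.

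To identify the probabilities, define the information
$$\mathsf i(x,t)=\int_0^ty\,\Lambda''(f(x)+y)\,dy\quad\text{in (E)},\qquad\mathsf i(x,t)=\frac{t^2}{2\sigma^2(x)}\quad\text{in (R)},$$
$$I(g)=\sum_{i=1}^n\mathsf i\big(X_i,g(X_i)-f(X_i)\big),\qquad I(A)=\inf\{I(g):g\in\mathcal F,\ g|_{\mathcal J}\in A\}.$$
In Model (E), $I(g)$ is the Kullback–Leibler divergence of the law with parameter $g$ from $\mathbb P$.

**Theorem 3.2.** *Assume (A1)–(A2). With the constant $L$ of Theorem 3.1, for every $A\subset l_\infty(\mathcal J)$:*

(i) *if $f\notin A^0$, then $\mathbb P(\hat f\in A)\le\frac14e^{-I(A^0)}$;*

(ii) *every estimator $T$ of accuracy $a$ satisfies $\mathbb P(T\in A^a)\ge\frac14e^{-I(A)}$.*

Part (ii) applies to $\hat f$ itself. The two parts therefore form a finite-sample deviation principle whose rate function is Bahadur's bound. In Model (E), it covers large deviations as well. In Model (R), the restriction to small deviations is unavoidable.

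**Proposition 3.3.** *In Model (R) with binary responses, let $\mathcal E=\mathcal J=\{x_1,x_2\}$ and $\rho(x_1,x_2)=1/2$, with $m$ observations at each point. There are no $[0,1]^2$-valued estimators $\tilde f_m$ and numbers $\delta_m\to0$ such that*
$$\mathbb P(\tilde f_m\in A)\le e^{o(m)}\,\mathbb P(\operatorname{dist}(T_m,A)\le\delta_m)$$
*for every set $A$, every sequence $T_m$ of accuracy $O(m^{-1/2})$, and both parameters $(0.1,0.6)$ and $(0.4,0.9)$.*

The domination is not confined to smoothness at most one. Consider the white noise model $Y(dx)=f(x)\,dx+n^{-1/2}W(dx)$, $n\ge2$, on the torus $\mathcal J=\mathbb R^D/\mathbb Z^D$. Let $\beta=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. For periodic $C^m$ functions put
$$[g]_\beta=\sup_{x\ne x'}\frac{|\nabla^mg(x)-\nabla^mg(x')|}{|x-x'|^\alpha},\qquad\mathcal F_\beta=\{g:[g]_\beta\le1\},\qquad s_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+D)}.$$
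In the next theorem, accuracy refers to $\mathcal F_\beta$.

**Theorem 3.4.** *There is an estimator $\tilde f$ of accuracy $C(\beta,D)s_n$ with the following property. For all $\gamma,\eta\in(0,1)$ there is $C_*=C_*(\beta,D,\gamma,\eta)$ such that, whenever $[f]_\beta\le\gamma$, $T$ has accuracy $a$, and $A\subset l_\infty(\mathcal J)$,*
$$\mathbb P(\tilde f\in A)\le2\,\mathbb P\big(\|T-g\|\le a+C_*s_n+\eta\|g-f\|\ \text{ for some }g\in A\big).$$

## 4. APPLICATIONS

### 4.1. The Pointwise and Uniform Errors

For nonempty $\mathcal J_0\subset\mathcal J$, put
$$H(\epsilon)=\inf_{x\in\mathcal J_0}\ \min_\pm\ \sum_{i=1}^n\frac{\big(\epsilon-\rho(x,X_i)\pm(f(x)-f(X_i))\big)_+^2}{2\sigma^2(X_i)}.$$

**Corollary 4.1.** *Assume (A1)–(A2) in Model (R). Let $\epsilon\le v$ and $\delta=L(s+\epsilon^2)<\epsilon$. For every estimator $T$ of accuracy $a$,*
$$\mathbb P\Big(\sup_{\mathcal J_0}|\hat f-f|>\epsilon\Big)\le\tfrac14e^{-H(\epsilon-\delta)},\qquad\mathbb P\Big(\sup_{\mathcal J_0}|T-f|\ge\epsilon-\delta-a\Big)\ge\tfrac14e^{-H(\epsilon)}.$$

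### 4.2. The Optimal Speed

Let the $X_i$ now be i.i.d., with partitions chosen measurably. Fix $x\in\mathcal J$, and let $\phi(h)$ be the unconditional probability that $d(x,X_1)\le h$. We add the following conditions.

**(C1)** For some $p>0$, $\phi(uh)/\phi(h)\to u^{p\beta}$ as $h\downarrow0$, for all $u>0$.

**(C2)** For some $\gamma<1$, $|f(x')-f(x)|\le\gamma\rho(x,x')$ for all $x'$. Moreover, $f(x')-f(x)=o(\rho(x,x'))$ as $x'\to x$.

**Corollary 4.2.** *Assume (A1)–(A2) in Model (R), and (C1)–(C2). If $\epsilon_n\to0$ and $s/\epsilon_n\to0$ in probability, then, in probability with respect to the design,*
$$\frac{\log\mathbb P(|\hat f(x)-f(x)|>\epsilon_n)}{n\epsilon_n^2\,\phi\big((\epsilon_n/\varsigma)^{1/\beta}\big)}\longrightarrow-\frac1{\sigma^2(x)(p+1)(p+2)}.$$
*For any estimator of accuracy $o_P(\epsilon_n)$, the same ratio is at least this limit minus $o_P(1)$.*

**Remark 4.1.** Under (C1), the speed $n\epsilon_n^2\phi(h_n)$ of the unconditional principle in [3] is of smaller order, because $h_n^\beta=o(\epsilon_n)$ there. The optimal exponent is proportional to $\varsigma^{-p}$. An estimator that stays accurate on a larger ball therefore cannot attain it, so the dependence of $\hat f$ on $\varsigma$ is necessary.

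### 4.3. The Plug-in Estimators

Let $\Gamma$ map $\mathcal F$ into a metric space, with $\operatorname{dist}(\Gamma(g),\Gamma(g'))\le\|g-g'\|$. Examples are the maximum of the regression function and its $L^1$ norm for a probability on $\mathcal J$. No differentiability is required.

**Corollary 4.3.** *Assume (A1)–(A2). Let $U$ be any statistic such that $\mathbb Q(\operatorname{dist}(U,\Gamma(g))\le a)\ge1/2$ for every law $\mathbb Q$ of the model, where $g$ is the parameter of $\mathbb Q$. For every set $B$ and every $\epsilon>0$,*
$$\mathbb P\big(\Gamma(\hat f)\in B,\ \|\hat f-f\|\le\epsilon\big)\le2\,\mathbb P\big(\operatorname{dist}(U,B)\le a+Ls+\iota L\epsilon^2\big).$$

In Model (E), taking $\epsilon=|\Theta|$ removes the restriction on $\|\hat f-f\|$.

## 5. THE SELECTION OF THE RESOLUTION

The radius $s$ plays the role of a bandwidth. An $s$-partition is also an $s'$-partition for every $s'>s$. We select $s$ at most twice the infimum of the values for which an $s$-partition exists. This choice does not use the responses.

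**Proposition 5.1.** *Suppose that $\mathcal J$ contains $X_1,\dots,X_n$. If some estimator has accuracy $a>0$, then a $Ca$-partition exists, where $C$ is a model constant.*

With our selection, $s$ is therefore of the order of the minimax accuracy for every design, and $a+Ls\le C'a$ in (3.1). This gives the inequality in the abstract.

For unbounded covariates, one wants a smaller set $\mathcal J$. This is why Definition 2.1 allows observations to be discarded.

**Proposition 5.2.** *Let the $X_i$ be i.i.d. centred Gaussian elements of a separable Banach space, with $d$ the norm distance. Let $\phi_0(h)$ be the probability of the centred ball of radius $h$, and suppose that $-\log\phi_0(h)\asymp h^{-\kappa}$ as $h\downarrow0$, for some $\kappa>0$. Let $\mathcal J$ be a centred ball of the Cameron–Martin space. There are $c,C>0$ such that, almost surely for all large $n$, a $C(\log n)^{-\beta/\kappa}$-partition exists and no estimator has accuracy $c(\log n)^{-\beta/\kappa}$.*

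Thus $a+Ls\le C'a$ again, with $C'$ now depending also on the design law, $\mathcal J$, $\varsigma$ and $\beta$. Brownian motion corresponds to $\kappa=2$. For such designs, a small relative change in $\epsilon$ can change the exponent by a large factor. The theorems then determine, to first order, the best error size at a given probability.

## 6. CONCLUSIONS

Within a known Hölder ball, and under (A2), a single estimator is best for moderate deviations, for all events at once. Three restrictions remain. The probabilities are conditional on the design. Smoothness above one is treated only in Euclidean white noise and at interior points of the ball. Finally, the response is real, so the functions $l$ of [3] are handled one at a time. Whether a best estimator exists jointly over an infinite class of functions $l$ is left open; property (7.1) below is specific to real values.

## 7. PROOFS

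Call $\psi:\mathbb R\to\mathbb R$ a *shrinkage* if it is nondecreasing, $1$-Lipschitz and $\psi(0)=0$. Shrinkages are closed under composition and under $\psi\mapsto\mathrm{id}-\psi$. The map $(y,y')\mapsto y+\psi(y'-y)$ is nondecreasing in each argument and commutes with common translations, so it is $1$-Lipschitz for the maximum norm. Its value lies between $y$ and $y'$. Hence
$$f+\psi(g-f)\in\mathcal F\quad\text{and}\quad g-\psi(g-f)\in\mathcal F\qquad\text{for all }g\in\mathcal F.\tag{7.1}$$

In the proofs of Theorems 3.1 and 3.2 and in Section 8, $K$ is a large model constant. The letters $c,C,C_1,C_2$ denote positive model constants that do not depend on $K$. After fixing $K$, we choose $s_0\le K^{-2}$. In (R) we require $1/K+s_0\le v/2$. In (E) we require the $2s_0$-neighbourhood of $\Theta$ to lie in a fixed compact interval interior to the natural parameter space. Finally, $L=\max(2K+16,|\Theta|/s_0)$.

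Suppose $s\le s_0$. For $g\in\mathcal F$, define successively
$$z=g-f,\qquad u_0=\Big(\frac{|z|}{1+K\iota|z|}-Ks\Big)_+,\qquad b=\sup_{\mathcal J}u_0,$$
$$u=\operatorname{sign}(z)\min(u_0,b),\qquad w=\operatorname{sign}(z)(|u|-8s)_+,\qquad\mathcal Sg=f+w.$$
Both $u$ and $w$ are shrinkages of $z$. Therefore $\mathcal Sg\in\mathcal F$, $g-u\in\mathcal F$, and $u$ is $2$-Lipschitz for $\rho$. Also $\iota|u|\le1/K$.

For $t\ne0$, write $t^*=t+\operatorname{sign}(t)K(s+\iota t^2)$. If $y=|z|/(1+K\iota|z|)$, then $|z|\ge y+K\iota y^2$. Consequently,
$$u(x)^*\ \text{ lies between }0\text{ and }z(x)\text{ whenever }u(x)\ne0.\tag{7.2}$$
On $\mathcal J$, the minimum with $b$ has no effect. Applying $\mathcal S$ twice therefore gives
$$|z|\ge|\mathcal Sg-f|\ge|\mathcal{SS}g-f|\ge\frac{|z|}{1+2K\iota|z|}-2(K+8)s\quad\text{on }\mathcal J,$$
with no change of sign. In the notation (3.1),
$$\mathcal Sg\in\{g\}^0\quad\text{and}\quad\mathcal{SS}g\in\{g\}^0.\tag{7.3}$$
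If $s>s_0$, set $\mathcal Sg=f$ for all $g$. Then (7.3) still holds, since $Ls\ge|\Theta|$, and Propositions 7.3 and 7.4 below are trivial. We thus assume $s\le s_0$ in their proofs and in the next two lemmas, which are proved in Section 8.

**Lemma 7.1.** *For $g\in\mathcal F$ and the associated $u,w$,*
$$I(\mathcal Sg)\le\sum_jk_j\big\{\mathsf i(c_j,u(c_j))+C_1s|u(c_j)|\big\},\tag{7.4}$$
*and the right side is positive if $\mathcal Sg\ne f$. Moreover,*
$$\Big(\sum_{i=1}^nw(X_i)^2\Big)^{1/2}\le10s\sum_{i=1}^n|u(X_i)|.\tag{7.5}$$

Write $f_j=f(c_j)$ and $\mathcal U_j=\{t\ne0:\iota|t|\le1/K,\ f_j+t^*\in\Theta\}$. Put
$$B_j(t)=t\,\Psi_j(f_j+t^*)+\mathsf i(c_j,t)+C_1s|t|,\qquad V_j=k_j\sup_{t\in\mathcal U_j}B_j(t)_+,$$
with $V_j=0$ if $\mathcal U_j$ is empty. The $V_j$ are independent.

**Lemma 7.2.** *If $K$ is large enough, then $\mathbb E[e^{V_j};V_j>0]\le\frac25e^{-k_js^2}$.*

**Proposition 7.3.** *For all $t\ge0$, $\ \mathbb P\big(\mathcal S\hat f\ne f,\ I(\mathcal S\hat f)\ge t\big)\le\frac14e^{-t}$.*

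*Proof.* Form $u$ from $g=\hat f$, and write $u_j=u(c_j)$. Since $\hat f-u\in\mathcal F$, inequality (2.2) gives $\sum_jk_ju_j\Psi_j(\hat f(c_j))\ge0$. If $u_j\ne0$, then (7.2) shows that $u_j\in\mathcal U_j$ and, because $\Psi_j$ decreases, that
$$u_j\Psi_j(\hat f(c_j))\le u_j\Psi_j(f_j+u_j^*).$$
The right side of (7.4) is therefore at most $V=\sum_jV_j$. So the event in question implies $V>0$ and $V\ge t$. Expanding over the set of cells with $V_j>0$, and using Lemma 7.2 and (P2), we get
$$\mathbb E[e^V;V>0]\le\prod_j\big(1+\tfrac25e^{-k_js^2}\big)-1\le e^{1/5}-1<\tfrac14.$$
Markov's inequality finishes the proof. $\square$

**Proposition 7.4.** *If $K$ is large enough, then for each $g\in\mathcal F$ there is a law $\mathbb Q$ of the model, with parameter $\mathcal Sg$, such that every event $E$ with $\mathbb Q(E)\ge1/2$ satisfies $\mathbb P(E)\ge\frac14e^{-I(g)}$.*

*Proof.* In (E), the law $\mathbb Q$ is determined by $\mathcal Sg$. In (R), take
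$$Q(dy|x)=(1+\xi)\,P(dy|x),\qquad\xi=\frac{w(x)(y-f(x))}{\sigma^2(x)}.$$
Here $|\xi|\le1/2$, and the new mean is $f+w$.

Let $Z=\log(d\mathbb Q/d\mathbb P)$, and let $z_i,u_i,w_i$ denote values at $X_i$. In both models,
$$\mathbb E_{\mathbb Q}Z\le\sum_i\big\{\mathsf i(X_i,w_i)+C\iota|w_i|^3\big\},\qquad\operatorname{Var}_{\mathbb Q}Z\le C\sum_iw_i^2.$$
In (E) the first relation is an identity. In (R) it follows from $(1+\xi)\log(1+\xi)\le\xi+\xi^2/2+|\xi|^3$.

Since $\Lambda''$ and $\sigma^{-2}$ are bounded below, (7.2) gives
$$\mathsf i(X_i,z_i)\ge\mathsf i(X_i,u_i)+c|u_i||z_i-u_i|\ge\mathsf i(X_i,w_i)+cK|u_i|(s+\iota u_i^2).$$
Sum over $i$, and use $|w_i|\le|u_i|$ and (7.5). For large $K$ we obtain
$$\mathbb E_{\mathbb Q}Z+2(\operatorname{Var}_{\mathbb Q}Z)^{1/2}\le I(g).$$
By Chebyshev's inequality, $\mathbb Q(Z>I(g))\le1/4$. Hence
$$\mathbb P(E)\ge e^{-I(g)}\,\mathbb Q(E,\ Z\le I(g))\ge\tfrac14e^{-I(g)}.\qquad\square$$

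### Proof of Theorem 3.1

Let $A_{\mathcal F}=\{g\in\mathcal F:g|_{\mathcal J}\in A\}$, which we may assume nonempty. If $f\in A^0$, then $\mathbb P(T\in A^a)\ge\mathbb P(\|T-f\|\le a)\ge1/2$, and (3.2) holds.

Otherwise, (7.3) shows that $\mathcal Sg\ne f$ for all $g\in A_{\mathcal F}$. Put $t=\inf_{g\in A_{\mathcal F}}I(\mathcal Sg)$. By Proposition 7.3, $\mathbb P(\hat f\in A)\le\frac14e^{-t}$. For $g\in A_{\mathcal F}$, apply Proposition 7.4 to $\mathcal Sg$. Together with (7.3), it gives
$$\mathbb P(T\in A^a)\ge\mathbb P(\|T-\mathcal{SS}g\|\le a)\ge\tfrac14e^{-I(\mathcal Sg)}.$$
Taking the supremum over $g$ proves (3.2) without the factor $2$.

It remains to check the accuracy of $\hat f$. In (E), Proposition 7.3 with $t=0$ and (7.3) give $\|\hat f-f\|\le Ls$ with probability at least $3/4$, for every $f$.

In (R), we must also cover laws that violate (A2). By (P1), (P2) and Hoeffding's inequality, with probability at least $1/2$ we have $|\bar Y_j-f_j|\le3s$ for all $j$. Put $u=\operatorname{sign}(\hat f-f)(|\hat f-f|-3s)_+$. On this event, $u(c_j)\Psi_j(\hat f(c_j))<0$ whenever $u(c_j)\ne0$. Inequality (2.2) with $g=\hat f-u$ then forces $u(c_j)=0$ for all $j$. By (P3), $\|\hat f-f\|\le5s$. $\square$

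### Proof of Theorem 3.2

If $\hat f\in A$, then $\mathcal S\hat f\in A^0$ by (7.3). So $\mathcal S\hat f\ne f$ and $I(\mathcal S\hat f)\ge I(A^0)$, and (i) follows from Proposition 7.3. For (ii), apply Proposition 7.4 to each $g\in A_{\mathcal F}$, with the event $E=\{\|T-\mathcal Sg\|\le a\}\subset\{T\in A^a\}$. $\square$

### Proof of Proposition 3.3

Let $f=(0.1,0.6)$ and $f'=(0.4,0.9)$. Let $\mathrm{KL}$ denote the divergence between products of two Bernoulli laws. The normalized geometric mean of the two laws has parameter $\nu=(\nu_1,1-\nu_1)$, where $\nu_1=0.2/(0.2+\sqrt{0.54})<0.22$. Thus $\nu\notin\mathcal F$. Direct computation gives, for $q\in[0,1]^2$,
$$\mathrm{KL}(q,f)+\mathrm{KL}(q,f')=2\,\mathrm{KL}(q,\nu)+\mathrm{KL}(\nu,f)+\mathrm{KL}(\nu,f').\tag{7.6}$$

Suppose that $\tilde f_m$ exists. First take $T_m=\hat f$, built from the two obvious cells with $s=2m^{-1/2}$. Since $\hat f$ lies in the closed set $\mathcal F$, the estimator $\tilde f_m$ almost surely avoids a fixed neighbourhood of $\nu$ for large $m$. By (7.6), there is $\eta>0$ such that $\tilde f_m\in A\cup A'$ almost surely, where
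$$A=\{q:\mathrm{KL}(q,f)\ge\mathrm{KL}(\nu,f)+\eta\}$$
and $A'$ is defined likewise with $f'$.

Under the equivalent law with parameter $\nu$, one of the two sets, say $A$, contains $\tilde f_m$ with probability at least $1/2$ for infinitely many $m$. The law of large numbers for the log-likelihood ratio gives, along these $m$,
$$\mathbb P_f(\tilde f_m\in A)\ge e^{-m(\mathrm{KL}(\nu,f)+o(1))}.$$
Now let $T_m$ be the pair of sample means. It takes $(m+1)^2$ values $q$, each with probability at most $e^{-m\mathrm{KL}(q,f)}$. By uniform continuity of $\mathrm{KL}(\cdot,f)$,
$$\mathbb P_f(\operatorname{dist}(T_m,A)\le\delta_m)\le e^{-m(\mathrm{KL}(\nu,f)+\eta-o(1))}.$$
This is a contradiction. $\square$

### Proof of Theorem 3.4

Here $C$ depends only on $(\beta,D)$, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

*The estimator.* Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $m$ on a cubic grid of side $1/\lceil s_n^{-1/\beta}\rceil$. By Taylor's formula and a union bound over the Gaussian coefficients, we can choose $\tau=Cs_n$ such that
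$$\sup_{g\in\mathcal F_\beta}\|\Pi g-g\|\le\tau/2,\qquad\mathbb P\big(n^{-1/2}\|\Pi W\|\le\tau/2\big)\ge1/2.$$
Let $\mathcal B=\{e\in L^2:|e|\le\tau\text{ a.e.}\}$. The set $\mathcal F_\beta+\mathcal B$ is closed and convex in $L^2$. Write the projection of $\Pi Y$ onto it as $\tilde f+\tilde e$, choosing $\tilde f\in\mathcal F_\beta$ of least $L^2$ norm. Fitting up to such a tolerance is in the spirit of [22].

Let $t\ge0$. By Theorem A.1, with probability at least $\Phi(t)$ there is $e\in\mathcal B$ with $\|\Pi Y-f-e\|_2\le t/\sqrt n$. Projections are nonexpansive, so then $\|\tilde f+\tilde e-f-e\|_2\le t/\sqrt n$. Define
$$\Delta(g)=\sqrt n\,\big\|(|g-f|-2\tau)_+\big\|_2.$$
We have shown that $\mathbb P(\Delta(\tilde f)>t)\le\bar\Phi(t)$. The case $t=0$ gives accuracy $2\tau$.

*A cutoff.* We claim that there is $C_0=C_0(\beta,D,\gamma,\eta)$ with the following property. If $g\in\mathcal F_\beta$ and $\epsilon=\|g-f\|\ge C_0\tau$, then some $g'\in\mathcal F_\beta$ satisfies
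$$\|g'-g\|\le\eta\epsilon,\qquad\sqrt n\,\|g'-f\|_2\le\Delta(g).\tag{7.7}$$

Put $z=g-f$ and $h=\epsilon^{1/\beta}$. On a ball of radius $h$, the Taylor polynomial of $z$ is bounded by $C\epsilon$. Equivalence of norms on polynomials gives $\|\nabla^jz\|\le Ch^{\beta-j}$ for $j\le m$.

Let $E=\{|z|\ge\eta\epsilon\}$, and let $E_r$ be its $r$-neighbourhood. For $R\ge1$, mollify an indicator to obtain a periodic function $0\le\chi\le1$ that equals $1$ on $E$, vanishes off $E_{Rh}$, and satisfies $\|\nabla^j\chi\|\le C(Rh)^{-j}$ for $j\le m+1$. Leibniz's rule gives
$$\nabla^m(f+\chi z)=(1-\chi)\nabla^mf+\chi\nabla^mg+\mathcal R,$$
with $\|\mathcal R\|\le Ch^\alpha/R$ and $\|\nabla\mathcal R\|\le Ch^{\alpha-1}/R$. So the $\alpha$-Hölder seminorm of $\mathcal R$ is at most $C/R$. The increment of the first two terms between $x$ and $x'$ is at most
$$|x-x'|^\alpha+|\chi(x)-\chi(x')|\,\|\nabla^mz\|\le(1+CR^{-\alpha})|x-x'|^\alpha.$$
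Set $g'=f+(1-\eta)\chi z$. Then $[g']_\beta\le\eta\gamma+(1-\eta)(1+CR^{-\alpha})$, which is at most $1$ once $R=R(\beta,D,\gamma,\eta)$ is large. Also $|g'-g|\le\eta\epsilon$, both on $E$ and off $E$.

We have $|z(x)-z(x')|\le C\epsilon(|x-x'|/h)^{\min(\beta,1)}$. Hence $|z|\ge\eta\epsilon/2$ on $E_{rh}$, for some $r=r(\beta,D,\eta)\in(0,1)$. If $\epsilon\ge8\tau/\eta$, it follows that $n|E_{rh}|\le16\Delta(g)^2/(\eta\epsilon)^2$. A maximal $2rh$-separated subset of $E$ shows that $|E_{Rh}|\le C(R/r)^D|E_{rh}|$. Therefore, for $C_0$ large,
$$\sqrt n\,\|\chi z\|_2\le\Delta(g)+2\tau\sqrt{n|E_{Rh}|}\le(1+\eta)\Delta(g).$$
This proves (7.7).

*Comparison.* Choose $C_*$ with $C_*s_n=C_0\tau$, and assume $A\cap\mathcal F_\beta\ne\emptyset$. If some $g\in A$ has $\|g-f\|<C_0\tau$, the probability on the right side of the theorem is at least $1/2$, and we are done.

Otherwise, let $t=\inf\{\Delta(g):g\in A\cap\mathcal F_\beta\}$. For each such $g$, the Neyman–Pearson lemma and (7.7) give $\mathbb P(\|T-g'\|\le a)\ge\bar\Phi(\Delta(g))$. The probability on the right side is therefore at least $\bar\Phi(t)$. The left side is at most $\mathbb P(\Delta(\tilde f)\ge t)\le2\bar\Phi(t)$. $\square$

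### Proof of Corollary 4.1

Let $A_\epsilon=\{q:|q(x)-f(x)|\ge\epsilon\text{ for some }x\in\mathcal J_0\}$. Since $y\mapsto y/(1+Ly)$ increases, $(A_\epsilon)^a\subset A_{\epsilon-\delta-a}$.

If $g\in\mathcal F$ and $g(x)\ge f(x)+\epsilon$, then $g\ge f(x)+\epsilon-\rho(x,\cdot)$. Among such $g$, the information is thus minimized by $\max\{f,\ f(x)+\epsilon-\rho(x,\cdot)\}$. This function belongs to $\mathcal F$, because $\epsilon\le v\le f(x)(1-f(x))$. Negative deviations are symmetric. Hence $I(A_\epsilon)=H(\epsilon)$, and Theorem 3.2 applies. $\square$

### Proof of Corollary 4.2

Write $\phi_n=\phi((\epsilon_n/\varsigma)^{1/\beta})$. By Definition 2.1, at least $s^{-2}\log2$ covariates lie within $\rho$-distance $2s$ of $x$. Since $s=o_P(\epsilon_n)$, Markov's inequality forces $n\epsilon_n^2\phi_n\to\infty$.

For fixed $y>0$, condition (C1) and dominated convergence give, for the expectation over the design,
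$$\mathbb E\big(y\epsilon_n-\rho(x,X_1)\big)_+^2=2y^2\epsilon_n^2\int_0^1(1-t)\,\phi\big((ty\epsilon_n/\varsigma)^{1/\beta}\big)\,dt\sim\frac{2y^{p+2}\epsilon_n^2\phi_n}{(p+1)(p+2)}.$$
By Chebyshev's inequality, the empirical mean is equivalent to this in probability.

Take $\mathcal J_0=\{x\}$. By (C2), only covariates with $\rho(x,X_i)\le y\epsilon_n/(1-\gamma)$ contribute to $H(y\epsilon_n)$. Uniformly over these, $f(X_i)-f(x)=o(\epsilon_n)$ and $\sigma^2(X_i)\to\sigma^2(x)$. Therefore
$$\frac{H(y\epsilon_n)}{n\epsilon_n^2\phi_n}\to\frac{y^{p+2}}{\sigma^2(x)(p+1)(p+2)}\quad\text{in probability}.$$
Apply Corollary 4.1, recall that $\hat f$ has accuracy $Ls$, and let $y\to1$ from both sides. $\square$

### Proof of Corollary 4.3

Let $G=\{g\in\mathcal F:\Gamma(g)\in B,\ \|g-f\|\le\epsilon\}$. By (7.3), for $g\in G$ both $\Gamma(\mathcal Sg)$ and $\Gamma(\mathcal{SS}g)$ lie within $Ls+\iota L\epsilon^2$ of $B$. If $\mathcal Sg=f$ for some $g\in G$, the probability on the right is at least $1/2$. Otherwise, repeat the proof of Theorem 3.1 with $G$ in place of $A_{\mathcal F}$ and with the events $\{\operatorname{dist}(U,\Gamma(\mathcal{SS}g))\le a\}$. $\square$

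### Proof of Proposition 5.1

If $a>|\Theta|/24$, a single cell suffices. Otherwise, let $\{c_j\}$ be a maximal subset of $\mathcal J$ with mutual $\rho$-distances greater than $12a$. The functions $\varphi_j=(6a-\rho(\cdot,c_j))_+$ have disjoint supports. Let $k_j'$ count the $X_i$ with $\varphi_j(X_i)>0$.

All functions $\theta_0+\sum_j\omega_j\varphi_j$, with $\omega_j\in[0,1]$, belong to $\mathcal F$. In (R), we attach Bernoulli laws to them. Changing $\omega_j$ alone changes the law by a Kullback–Leibler divergence of at most $C_3k_j'a^2$, where $C_3$ is a model constant.

Fix $j$. The three events $\{\|T-\theta_0-\omega\varphi_j\|\le a\}$, $\omega\in\{0,\frac12,1\}$, are disjoint, and each has probability at least $1/2$ under its own law. So two of these laws are at total variation distance at least $1/4$. By Theorem A.2, $C_3k_j'a^2\ge1/8$. In particular, there are finitely many centres.

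Next, let $(\omega_j)$ be uniform on $\{0,1\}^N$. From $T$ we can recover the whole vector with probability at least $1/2$. The coordinates concern disjoint groups of observations, so the best possible success probability is $\prod_j(1-e_j)$, where $e_j$ is the Bayes error for $\omega_j$. By Theorem A.2, $e_j\ge\frac14e^{-C_3k_j'a^2}$. Hence
$$\sum_je^{-C_3k_j'a^2}\le4\log2<3.$$
Assign each $X_i$ to a nearest centre. Then $k_j\ge k_j'$, $n_0=0$, and all radii are at most $12a$. For $s=Ca$ with $C\ge12$ large,
$$\sum_je^{-k_js^2}\le3\exp\{-(C^2-C_3)/(8C_3)\}\le1/2.\qquad\square$$

### Proof of Proposition 5.2

We use the covering argument of [18, 27]. Let $\mathcal K$ be the Cameron–Martin unit ball, and write $\mathcal J=R\mathcal K$. Choose $h=C(\log n)^{-1/\kappa}$ with $\phi_0(h)\ge n^{-0.02}$, and put $s=\varsigma(3h)^\beta$.

Take a maximal subset of $\mathcal J$ with mutual distances greater than $2h$. The balls of radius $h$ around its points are disjoint. By Theorem A.1, each has probability at least $e^{-R^2/2}n^{-0.02}$. Chernoff's bound and the Borel–Cantelli lemma show that, eventually, each contains at least $cn^{0.98}$ covariates. These balls define the first cells.

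Let $G$ be the closed $h$-neighbourhood of $\sqrt{\log n}\,\mathcal K$. The same disjointness argument covers $G$ by at most $n^{0.52}$ balls of radius $3h$. Since $\Phi^{-1}(\phi_0(h))\ge-0.2\sqrt{\log n}$, Theorem A.1 shows that the complement of $G$ has probability at most $n^{-0.32}$.

Distribute the remaining covariates in $G$ among the covering balls. Discard the covariates outside $G$, and all cells with fewer than $s^{-2}\log(2n)$ points. Then (P1) and (P2) hold. Almost surely for large $n$,
$$n_0\le2n^{0.68}+n^{0.52}s^{-2}\log(2n)=o(sn^{0.98}),$$
which gives (P3).

Finally, choose $h'=c(\log n)^{-1/\kappa}$ with $\phi_0(h')\le n^{-3}$. Eventually, no covariate lies within distance $h'$ of $0\in\mathcal J$. The three-event argument of the preceding proof shows that accuracy $a\le|\Theta|/24$ requires a covariate within $\rho$-distance $6a$ of $0$. Hence $a\ge\varsigma h'^\beta/6$. $\square$

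## 8. PROOF OF THE TECHNICAL LEMMAS

### Proof of Lemma 7.1

If $b\le8s$, then $w=0$ and there is nothing to prove. Suppose $b>8s$. Choose $x\in\mathcal J$ with $|u(x)|\ge3b/4$, and let $j_*$ be the cell given by (P3). Since $u$ is $2$-Lipschitz,
$$|u|\ge3b/4-4s\ge b/4\quad\text{at }c_{j_*}\text{ and at all }X_i,\ i\in\mathcal C_{j_*}.\tag{8.1}$$
In particular, the right side of (7.4) is positive.

Let $i\in\mathcal C_j$. Then $|u(X_i)-u(c_j)|\le2s$, so $w(X_i)$ lies between $0$ and $u(c_j)$. The Lipschitz continuity of $\Lambda''$ or of $\sigma^{-2}$ yields
$$\mathsf i(X_i,w(X_i))\le\mathsf i(c_j,w(X_i))+Csw(X_i)^2\le\mathsf i(c_j,u(c_j))+Cs|u(c_j)|.$$
The discarded observations contribute at most $Cn_0b^2$. By (P3), (8.1) and $b\le|\Theta|$, this is at most $Csk_{j_*}|u(c_{j_*})|$. This proves (7.4).

Put $\mu_j=\min_{i\in\mathcal C_j}|u(X_i)|$. On a cell, $u$ oscillates by at most $4s$, so $|w(X_i)|\le\mu_j$ for $i\in\mathcal C_j$. Using $n_0\le k_{j_*}$ and (8.1), we get
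$$\Big(\sum_iw(X_i)^2\Big)^{1/2}\le\sqrt{n_0}\,b+\sum_j\sqrt{k_j}\,\mu_j\le5\sum_j\sqrt{k_j}\,\mu_j.$$
By (P2), $k_js^2\ge\log2$, so $\sqrt{k_j}\le2sk_j$. This proves (7.5). $\square$

### Proof of Lemma 7.2

Write $k=k_j$ and $\sigma_j^2=\sigma^2(c_j)$, and recall that $ks^2\ge\log2$. Define
$$\ell(t)=t\bar Y_j-\Lambda(f_j+t)+\Lambda(f_j)\quad\text{in (E)},\qquad\ell(t)=\frac{t(\bar Y_j-f_j)}{\sigma_j^2}-\frac{t^2}{2\sigma_j^2}-\frac{|t|^3}{v^3}\quad\text{in (R)}.$$
For $t$ within distance $s$ of $\mathcal U_j$,
$$\mathbb Ee^{k\ell(t)}\le e^{Cks|t|}.\tag{8.2}$$
In (E), this follows from $|f(X_i)-f_j|\le s$ and the bound on $\Lambda''$. In (R), use also $|\sigma^2(X_i)-\sigma_j^2|\le Ms$ and the inequality $e^y\le1+y+y^2/2+|y|^3$ for $|y|\le1$.

*Step 1: a penalized likelihood ratio.* For $\zeta>0$, let
$$V'=k\sup_{t\in\mathcal U_j}\big(\ell(t)-\zeta s|t|\big)_+.$$
Round $t\in\mathcal U_j$ away from zero to a multiple $t'$ of $s$. The function $\ell(t)/|t|$ is $C$-Lipschitz on each side of $0$, and $|t|\le|t'|$. Thus, whenever the left side below is positive,
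$$\ell(t)-\zeta s|t|\le\ell(t')-(\zeta-C)s|t'|.$$
Summing over the possible values of $t'$ and using (8.2), we obtain
$$\mathbb E[e^{V'};V'>0]\le2\sum_{m\ge1}e^{-(\zeta-2C)mks^2}\le\tfrac15e^{-ks^2},\tag{8.3}$$
once $\zeta$ is a large enough model constant. Fix such a $\zeta$.

*Step 2: Model (E).* We have $\mathsf i(c_j,t)=t\Lambda'(f_j+t)-\Lambda(f_j+t)+\Lambda(f_j)$. Hence
$$B_j(t)=\ell(t)-t\{\Lambda'(f_j+t^*)-\Lambda'(f_j+t)\}+C_1s|t|\le\ell(t)-(cK-C_1)s|t|.$$
For large $K$, this gives $V_j\le V'$, and (8.3) applies.

*Step 3: Model (R).* Put $\lambda=\max\{|\bar Y_j-f_j|,\ |\hat\sigma_j^2-\sigma_j^2|\}$. The cell averages of $Y$ and $Y^2$ have expectations $f_j+O(s)$ and $\sigma_j^2+f_j^2+O(s)$. Hoeffding's inequality therefore gives
$$\mathbb P(\lambda\ge ms)\le4e^{-cm^2ks^2}\qquad\text{for }m\ge C.\tag{8.4}$$
For $|y|\le1$, we have
$$\Big|\frac y{\hat\sigma_j^2+|y|}-\frac y{\sigma_j^2}\Big|\le C(y^2+\lambda^2).$$
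Indeed, the left side is at most $2v^{-2}|y|(|y|+\lambda)$ if $\lambda\le v/2$, and it is always at most $1+1/v$.

Apply this with $y=\bar Y_j-f_j-t^*$, for $t\in\mathcal U_j$. We have $tt^*=t^2+K|t|(s+t^2)$. Also $(t^*)^2\le8t^2+2s$, since $K|t|\le1$ and $K^2s\le1$. For large $K$, it follows that
$$B_j(t)\le\ell(t)-\tfrac K2|t|(s+t^2)+C_2|t|\lambda^2.$$
If $C_2\lambda^2\le\frac K4(s+t^2)$ and $K\ge4\zeta$, then $kB_j(t)\le V'$.

If instead $C_2\lambda^2>\frac K4(s+t^2)$, then $|t|\le C\lambda/\sqrt K$ and $\lambda\ge c\sqrt K\,s$. In that case,
$$B_j(t)\le|t|\lambda/v+C_2\lambda^2/K\le C\lambda^2/\sqrt K.$$
Hence $V_j\le\max(V',V'')$, where $V''=CK^{-1/2}k\lambda^2\,\mathbb 1\{\lambda\ge c\sqrt K\,s\}$. Splitting according to $ms\le\lambda<(m+1)s$ and using (8.4), we find
$$\mathbb E[e^{V''};V''>0]\le4\sum_{m\ge\lfloor c\sqrt K\rfloor}\exp\big\{\big(CK^{-1/2}(m+1)^2-cm^2\big)ks^2\big\}\le\tfrac15e^{-ks^2}$$
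for large $K$. Adding (8.3) completes the proof. $\square$

## APPENDIX A

**Theorem A.1** ([4, 5]). *Let $X$ be a centred Gaussian element of a separable Banach space, with Cameron–Martin norm $|\cdot|_H$ and unit ball $\mathcal K$. Let $\Phi$ be the standard normal distribution function. For closed $B$ and $t\ge0$,*
$$P(X\in B+t\mathcal K)\ge\Phi\big(\Phi^{-1}(P(X\in B))+t\big).$$
*If $B$ is also symmetric, then $P(X\in x+B)\ge e^{-|x|_H^2/2}P(X\in B)$.*

**Theorem A.2** (Pinsker, Bretagnolle–Huber [7]; see [26, Section 2.4]). *Probabilities $P$ and $Q$ at total variation distance $\mathrm{TV}$ satisfy*
$$2\,\mathrm{TV}^2\le\mathrm{KL}(P,Q),\qquad1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.$$

**Theorem A.3** ([25, Theorem 11]). *Let $\mu,\nu$ be probabilities on Polish spaces, and let $\Omega$ be a closed subset of the product. Suppose that $\mu(A)\le\nu\{y:(x,y)\in\Omega\text{ for some }x\in A\}$ for all Borel $A$. Then some coupling of $\mu$ and $\nu$ is concentrated on $\Omega$.*
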